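# Convergence Rates of the Systematic and Random Scan Gibbs Samplers: an Exponential Separation and its Limits

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

If the forward operator of a systematic scan Gibbs sampler is Hilbert–Schmidt and has convergence rate (spectral radius) $r<1$, the random scan is known to have a spectral gap. We ask how large that gap must be. For every large $d$ we construct a strictly positive distribution of $d$ binary variables for which $r\le 1-1/d$, whereas every random scan has a gap of at most $\exp(-d^c)$. In a second binary example $1-r$ exceeds the gap by a factor $2^{d/70}$, which is optimal apart from the constant in the exponent. In the other direction, for $d$ components with general state spaces, $1-r$ exceeds the gap of the uniform random scan by a factor of at most $(2+\log H)^{Cd\log d}$, where $H$ is the squared Hilbert–Schmidt norm. Here $c$ and $C$ are positive absolute constants. No bound of this form holds with an exponent of smaller order than $d/\log d$.

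*Keywords*: FORWARD OPERATOR; GIBBS SAMPLER; HILBERT–SCHMIDT OPERATOR; MUTUAL INFORMATION; SPECTRAL RADIUS; TRACE

## 1. INTRODUCTION

Liu *et al.* (1995) proved geometric convergence of the Gibbs sampler in two stages. Their condition (b), that a certain integral $H$ is finite, together with irreducibility, gives the systematic scan operator $F_s$ a spectral radius $r<1$. Their theorem 3 then gives $\|F_r\|<1$ for the random scan operator. The second stage uses an unspecified power of $F_s$, so it does not say what $r$ and $H$ imply about the size of $1-\|F_r\|$. This paper examines how far that theorem can be made quantitative. Firstly, we show that the loss in passing from $1-r$ to $1-\|F_r\|$ can be exponential in the number $d$ of components, even when they are binary. Secondly, we show that for fixed $d$ the loss is at most a power of $\log H$.

For two components the rates determine each other (Qin and Jones, 2022). For more components, Roberts and Rosenthal (2015) and He *et al.* (2016) found polynomial differences between scans. Chlebicka *et al.* (2025) proved that all scans have a spectral gap if one does. They defined the gap through the spectral radius and asked, in open problem 3.7, whether an inverse polynomial gap for a systematic scan implies one for the random scan. Gaitonde and Mossel (2024) answered affirmatively when the systematic scan is measured by its norm or its mixing time, and Kwon (2026) gives the sharp form of the norm comparison. Theorem 3 below shows that for the spectral radius the answer is negative, already for binary variables.

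For general doubly stochastic matrices, Mehta and Schulman (2020) showed that the eigenvalue gap controls the edge expansion up to a factor linear in the number of states, and that a polynomial loss is unavoidable. Their examples are not Gibbs samplers. Theorem 1 replaces the polynomial loss by a polylogarithmic one for Gibbs samplers with a fixed number of components, and needs no finite state space. Theorem 2 shows that the polynomial loss returns when $d$ is logarithmic in the number of states.

Section 2 fixes notation. Section 3 bounds the traces of powers of $F_s$ from below, and Section 4 deduces the bound for the random scan. The two examples are in Section 5, which depends only on Section 2.

## 2. DEFINITIONS AND BASICS

Let $X=\{x(1),\dots,x(d)\}$, $d\ge2$, have a distribution $\pi$, not a point mass, on a product of Polish spaces. Write $X^{[-i]}$ for $X$ without component $i$, and $A_i=E(\,\cdot\mid X^{[-i]})$. The forward operators of the two scans are

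$$F_s=A_1A_2\cdots A_d,\qquad F_r=\sum_i\alpha_iA_i,$$

where the $\alpha_i>0$ sum to 1. Their norms and spectral radii refer to the space $L_0^2(\pi)$ of mean 0 functions. Traces refer to the whole of $L^2(\pi)$.

**Definition 1.** The convergence rate $r$ is the spectral radius of $F_s$. Also

$$\mathcal E(f)=\sum_i\|f-A_if\|^2,\qquad \gamma=\inf\{\mathcal E(f):f\in L_0^2(\pi),\ \|f\|=1\}.$$

Since $F_r$ is positive and self-adjoint,

$$\gamma\min_i\alpha_i\le1-\|F_r\|\le\gamma\max_i\alpha_i. \tag{1}$$

When the projections are applied to $f$ in turn, the squared lengths of the increments sum to $\|f\|^2-\|F_sf\|^2$, and each $\|f-A_if\|$ is at most the sum of these lengths. Hence, for any $d$ orthogonal projections in any order,

$$\mathcal E(f)\le d^2(\|f\|^2-\|F_sf\|^2),\qquad\text{so that}\qquad 1-\|F_s\|\ge\gamma/(2d^2). \tag{2}$$

Condition (b) of Liu *et al.* (1995) is the following.

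(b) The transition function of $F_s$ has the form $k(x,y)\,\pi(dy)$, with $H=\iint k^2\,d\pi\,d\pi<\infty$.

We put $\Lambda=2+\log H$. Always $H\ge1$, and on a finite space $H$ is at most the number of states.

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I(\,\cdot\,;\cdot\mid\cdot\,)$ for conditional mutual information. The chain rule, data processing, Pinsker's inequality and the variational formula $\log\int e^\xi d\eta=\sup_\zeta\{\int\xi\,d\zeta-\mathrm{KL}(\zeta\|\eta)\}$ are used freely. Two further results are quoted.

(i) By the theorems of Lidskii and Weyl (Simon, 2005), condition (b) gives

$$|\operatorname{tr}F_s^n-1|\le Hr^{n-2},\qquad n\ge2. \tag{3}$$

(ii) Call a measurable function *regular* if it lies between two positive constants. If $\mu$ is a probability measure and $c(x,y)$ is regular, there are regular $a$ and $b$ such that $a(x)b(y)c(x,y)\,\mu(dx)\mu(dy)$ has both marginals equal to $\mu$ (see Carlier and Laborde (2020)).

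## 3. SYSTEMATIC SCAN

Condition (b) is assumed throughout this section. We show that, if the chain can cheaply be held in each of several distinguishable distributions, then some high power of $F_s$ has a trace appreciably above 1. The cost of holding is measured by a change of measure, as in Donsker and Varadhan (1975). The proof of lemma 4 adapts the logarithmic estimate for supersolutions of Moser (1961) and the Herbst argument (Ledoux, 2001).

### 3.1. Mixtures

**Definition 2.** A *mixture* is a pair $(W,X)$, with $W$ taking finitely many values, such that $P(W=w,X\in dx)=f_w(x)\pi(dx)$ with each $f_w$ regular. Let $\mu_w=g_w\pi$ be the law of $X$ given $W=w$, and let $m=\sum_wf_w$. Put

$$\iota=\log\frac{g_W(X)}{m(X)},\qquad l_i=\frac{g_W(X)}{A_ig_W(X)},\qquad L=\sum_i\log l_i,\qquad I=E\iota,\qquad J=EL.$$

Finally let $\Psi(t)=\sup(I-tJ)$, the supremum being over all mixtures.

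Here $I=I(W;X)$, and $J\ge0$ is a sum of conditional divergences. Thus $\Psi$ is non-negative, non-increasing, convex and lower semicontinuous.

**Lemma 1.** Given $W$, let $X_0=X,X_1,\dots$ be the systematic scan chain with target $\mu_W$. The mean divergence of the law of $X_n$ given $(W,X_0)$ from the $n$-step transition law of $F_s$ at $X_0$ is at most $nJ$. Moreover,

$$I+I(X_0;X_1\mid W)\le\log H+2J. \tag{4}$$

In particular, $\Psi(t)\le\log H$ for $t\ge2$.

*Proof.* The $i$th update for $\mu_W$ has density $l_i$, evaluated at the new state, with respect to the $i$th update for $\pi$. Stationarity, the chain rule and data processing give the first claim.

Let $q_w(x,y)$ be the transition density for $\mu_w$ with respect to $\pi$. Evaluate $q=q_W$ and $k$ at $(X_0,X_1)$. Since $X_0$ and $X_1$ have the same law, the left-hand side of (4) is

$$E\log\frac{q}{m(X_1)}=E\log\frac{k^2}{m(X_0)\,q}+2E\log\frac qk.$$

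The last term is at most $2J$. As $E[k^2/\{m(X_0)q\}]\le H$, Jensen's inequality bounds the other by $\log H$. ∎

**Lemma 2.** Fix $t\ge4$ and a sequence of mixtures with $I-tJ\to\Psi(t)$. There are non-negative functions $V$ and $\Delta$ of $(W,X)$ such that

$$\iota\le V+2L,\qquad L\le2V/t+\Delta,\qquad EV^2\le(2d\Lambda)^2,\qquad E\Delta\to0.$$

*Proof.* Tilt a mixture by a regular function $\varphi(W,X)$ of mean 1, and let $h=E(\varphi\log\varphi)$. The new value of $I$ is $E(\varphi\iota)+h$ minus the divergences of the two new marginals from the old ones. It is therefore at least $E(\varphi\iota)-h$. The new value of $J$ is

$$E(\varphi L)+\sum_iE\Big\{\varphi\log\frac{\varphi}{E(\varphi\mid W,X^{[-i]})}\Big\}\le E(\varphi L)+dh.$$

Thus $E\{\varphi(\iota-\tau L)\}\le\Psi(\tau)+(\tau d+1)h$ for $\tau\ge2$. By the variational formula,

$$E\exp\xi_\tau\le1,\qquad \xi_\tau=\{\iota-\tau L-\Psi(\tau)\}/(\tau d+1).$$

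Take $V=(\iota-2L)_+\le\log H+(2d+1)(\xi_2)_+$. Since $E(\xi_2)_+^2\le2$, the bound on $EV^2$ follows.

Along the sequence $E\xi_t\to0$. Hence $E(e^{\xi_t}-1-\xi_t)\to0$, and so $E|\xi_t|\to0$. Finally $(t-2)L\le V+(td+1)|\xi_t|$, so we may take $\Delta=(td+1)|\xi_t|/(t-2)$. ∎

### 3.2. An Inequality for a Cycle of Densities

The first step of the next proof is a form of the weak triangle inequality for Rényi divergences (Mironov, 2017).

**Lemma 3.** Let $\eta_0,\dots,\eta_d$ be regular probability densities, let $\eta_{d+1}=\eta_0$ and let $\kappa>0$. Suppose that

$$\sum_{i=1}^{d+1}R_i\le S,\qquad R_i=\log\int\eta_i(\eta_{i-1}/\eta_i)^{1+\kappa}.$$

Then $S\ge0$ and $\mathrm{KL}(\eta_i\|\eta_j)\le(1+1/\kappa)^dS/\kappa$ for all $i$ and $j$. If $\kappa\ge d$, then also $\mathrm{KL}(\eta_i\|\eta_j)\le32d^2S(1+S)/\kappa^2$.

*Proof.* Each $R_i\ge0$ by Jensen's inequality. For any density $\zeta$, the variational formula gives

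$$\mathrm{KL}(\zeta\|\eta_i)\le(1+1/\kappa)\,\mathrm{KL}(\zeta\|\eta_{i-1})+R_i/\kappa.$$

Going round the cycle from $i$ to $j$ takes at most $d$ steps, so

$$\mathrm{KL}(\zeta\|\eta_j)\le(1+1/\kappa)^d\{\mathrm{KL}(\zeta\|\eta_i)+S/\kappa\}.$$

The choice $\zeta=\eta_i$ gives the first bound.

If $\kappa\ge d$, the last display implies that $\xi=\log(\eta_i/\eta_j)$ satisfies $\int\zeta\xi\le(2d/\kappa)\{\mathrm{KL}(\zeta\|\eta_i)+S\}$. With $s=\kappa/\{2d(1+S)\}$ we obtain

$$\int\eta_ie^{s\xi}\le e^{S/(1+S)}\le1+2S/(1+S).$$

Now $e^x\ge1+x+x_+^2/2$ and $\int\eta_i\xi\ge0$, so $\int\eta_i\xi_+^2\le16d^2S(1+S)/\kappa^2$. Exchanging $i$ and $j$ gives the same bound for $\int\eta_j\xi_-^2$. To finish, note that

$$\mathrm{KL}(\eta_i\|\eta_j)\le\int(\eta_i-\eta_j)\xi\le\int\eta_i\xi_+^2+\int\eta_j\xi_-^2.\qquad∎$$

### 3.3. Lower Bound for the Trace

**Lemma 4.** There are absolute constants $C_0$ and $C_1$ with the following property. Let $\epsilon=1/(C_0d\log d)$, let $n_0\ge1$ be an integer and let $t\ge n_0\Lambda^{C_1d}$. Suppose that $\psi=\Psi(t)\ge1/10$ and

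$$\Psi(\tau)\le\psi\,(t/\tau)^\epsilon,\qquad 2\le\tau\le t. \tag{5}$$

Then $\sup_{n\ge2n_0}\operatorname{tr}F_s^n\ge e^{0.8\psi}>1.08$.

*Proof.* We choose $C_0$ large and then $C_1$ large. Put $\theta=1000\epsilon\psi/t$. As $\Lambda\ge2$, we may assume that

$$1000\epsilon\le1,\qquad \epsilon(d+1)\le\tfrac12,\qquad (4d\Lambda/t)^2\le\theta\le1,\qquad t\ge2d(1+1000\Lambda)^{d+1}. \tag{6}$$

Take a sequence of mixtures as in lemma 2; $o(1)$ refers to this sequence. Inequality (5) at $\tau=t/2$ gives $tJ/2\le(2^\epsilon-1)\psi+o(1)$. So we may assume that

$$J\le2\epsilon\psi/t=\theta/500.$$

*Step 1: a supersolution.* Let $\nu$ be an independent random time with $P(\nu=n)\propto e^{-\theta n}$, $n\ge n_0$. The series $U=\sum_nP(\nu=n)F_s^n$ converges in Hilbert–Schmidt norm. Its kernel $u^*(x,y)$ satisfies $A_d\cdots A_1u^*\le e^\theta u^*$, where the operators act on $y$. For $M>1$ the regular function $u=M^{-1}+(1-M^{-1})\min(u^*,M)$ therefore satisfies

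$$A_d\cdots A_1u\le e^\theta u,\qquad\int u(x,y)\,\pi(dy)\le1. \tag{7}$$

Also $u\to u^*$ in $L^2(\pi\times\pi)$ as $M\to\infty$. Since $\operatorname{tr}U^2$ is an average of the traces in the statement, it is enough to bound it from below.

*Step 2: couplings.* Let $E_0$ denote expectation when, given $W$, the variables $X$ and $Y$ are independent with law $\mu_W$. A *coupling* is a density $\rho(W,X,Y)$ with respect to this law which leaves the laws of $(W,X)$ and $(W,Y)$ unchanged. Put $v=u(X,Y)/g_W(Y)$, so that $E_0v\le1$, and define

$$G(\kappa)=\inf_\rho\,[E_0\{\rho\log(\rho/v)\}+\kappa E_0(\rho\log\rho)]. \tag{8}$$

Both terms are non-negative. By result (ii) there is a coupling

$$\rho_\kappa=a_W(X)\,b_W(Y)\,u(X,Y)^{1/(1+\kappa)}.$$

It attains the infimum, because the value of (8) at any coupling $\rho$ exceeds that at $\rho_\kappa$ by $(1+\kappa)E_0\{\rho\log(\rho/\rho_\kappa)\}$. The function $G$ is concave, and $I_\kappa=E_0(\rho_\kappa\log\rho_\kappa)$ is a supergradient at $\kappa$. Thus $G$ is an indefinite integral of $I_\kappa$.

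Let $\kappa_0=1/(1000\Lambda)$ and try the coupling $(W,X_0,X_\nu)$ of lemma 1. With $u^*$ in place of $u$, its value is at most

$$J(n_0+1/\theta)+\kappa_0(\log H+2J)\le2\epsilon\psi+0.003<0.04\psi.$$

Both terms of (8) are finite for this coupling, so $\log u^*$ is integrable under it. By dominated convergence we can choose $M$ for each mixture, with $M\to\infty$ along the sequence, so that

$$G(\kappa_0)\le0.04\psi. \tag{9}$$

Under $\rho_\kappa$, regard $(W,X)$ as a label for the state $Y$. By the chain rule, this raises $I$ by $I_\kappa$ and raises $J$ by

$$J_\kappa=\sum_iI(X;Y\mid W,Y^{[-i]}).$$

Replacing $X$ by its cell in a fine finite partition gives a mixture. This approximates $I_\kappa$ arbitrarily well and does not increase $J_\kappa$. Hence $I+I_\kappa-\tau(J+J_\kappa)\le\Psi(\tau)$, and (5) yields

$$I_\kappa\le\psi\{(t/\tau)^\epsilon-1\}+\tau J_\kappa+o(1),\qquad2\le\tau\le t, \tag{10}$$

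uniformly in $\kappa$ and $\tau$.

*Step 3: bounds for $J_\kappa$.* Let $u_0=u$ and $u_i=A_iu_{i-1}$. For fixed $(w,y)$ define densities with respect to $\mu_w$ by

$$\eta_i(x)=a_w(x)\,u_i(x,y)^{1/(1+\kappa)}/c_i,$$

where $c_i=c_i(w,y)$ is the normalizing constant. Then $\eta_0$ is the conditional density of $X$ given $(W,Y)$ under $\rho_\kappa$. For $i\ge1$, $\eta_i$ depends on $y$ only through $y^{[-i]}$. Among such densities, the conditional mean of $\eta_0$ minimizes the mean divergence, so

$$J_\kappa\le E\sum_{i=1}^d\mathrm{KL}(\eta_0\|\eta_i). \tag{11}$$

Put $Z_i=\int\eta_i\,(u_{i-1}/u_i)\,d\mu_w(x)$. Then $A_iZ_i=1$. In the notation of lemma 3,

$$R_i=\log Z_i+(1+\kappa)\log(c_i/c_{i-1}),\qquad i\le d,$$

and (7) gives $R_{d+1}\le\theta+(1+\kappa)\log(c_0/c_d)$. The normalizing constants cancel in the sum, so lemma 3 applies with $S=\theta+\sum_i\log Z_i$.

In this step evaluate $l_i$, $L$, $V$ and $\Delta$ at $(W,Y)$, and let $T_i=Z_i/l_i$. Then

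$$E(T_i\mid W=w)=\int Z_i\,A_ig_w\,d\pi=1,\qquad S=\theta+L+\sum_i\log T_i.$$

It follows that $ES\le\theta+J\le2\theta$, and therefore

$$J_\kappa\le2d\theta(1+1/\kappa)^d/\kappa. \tag{12}$$

Since $S\ge0$, we also have $\sum_iE(T_i-1-\log T_i)\le2\theta$. Hence $V'=\sum_i(\log T_i)_+$ satisfies $EV'^2\le4d\theta$. Let $S'=\min(S,\ \theta+2V/t+V')$. Lemma 2 and (6) give

$$S\le S'+\Delta,\qquad E\{S'(1+S')\}\le2\theta+3(2+4d)\theta\le16d\theta.$$

For $\kappa\ge d$, lemma 3 bounds the sum in (11) by $\min\{3dS/\kappa,\ 32d^3S(1+S)/\kappa^2\}$. This is an increasing function of $S$ with Lipschitz constant at most 6. Consequently, uniformly in $\kappa\ge d$,

$$J_\kappa\le\min(6d\theta/\kappa,\ 512d^4\theta/\kappa^2)+o(1). \tag{13}$$

*Step 4: integration.* For $\kappa_0\le\kappa\le d$ take $\tau=t\kappa/\{d(1+1/\kappa)^d\}$, which lies in $[2,t]$ by (6). Then $t/\tau\le d(1+1/\kappa)^{d+1}$. Using (10), (12) and $e^x-1\le xe^x$,

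$$I_\kappa\le2\epsilon\psi(1+1/\kappa)^{1/2}\{\log d+(d+1)\log(1+1/\kappa)\}+2t\theta+o(1).$$

For $\kappa\ge d$ take $\tau=t$ and use (13), splitting the range at $\kappa=d^4$. Recall that $t\theta=1000\epsilon\psi$. Apart from the $o(1)$ terms, the two bounds have a total integral over $(0,\infty)$ of at most $C_2\epsilon\psi d\log d$, where $C_2$ is absolute. Take $C_0\ge20C_2$. By (9), for each fixed $\kappa_1>d$ we eventually have $G(\kappa_1)\le\psi/10$.

*Step 5: closing the loop.* Let $\rho=\rho_{\kappa_1}$, and let a tilde denote exchange of $X$ and $Y$. Put $\sigma=\min(\rho,\tilde\rho)$ and $h=1-E_0\sigma$. Since $\kappa_1I_{\kappa_1}\le\psi/10$, Pinsker's inequality gives

$$h\le E_0|\rho-1|\le\{\psi/(5\kappa_1)\}^{1/2}.$$

Direct substitution shows that

$$\mathcal T=\iint u(x,y)u(y,x)\,d\pi\,d\pi=E_0(v\tilde ve^\iota).$$

Apply Jensen's inequality with the density $\sigma/(1-h)$. Since $\sigma$ is symmetric, $\rho\tilde\rho\ge\sigma^2$ and $E_0(\sigma\log\sigma)\ge(1-h)\log(1-h)$,

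$$(1-h)\log\mathcal T\ge E_0(\sigma\iota)-2E_0\{\sigma\log(\rho/v)\}+2(1-h)\log(1-h).$$

As $E_0\{(\rho-\sigma)v/\rho\}\le1$, Jensen's inequality also gives

$$E_0\{\sigma\log(\rho/v)\}\le\psi/10+h\log(1/h).$$

The function $\varphi=E_0(\rho-\sigma\mid W,X)$ lies in $[0,1]$ and has mean $h$. Also $\iota\le2V+2\Delta$ by lemma 2. Thus

$$E_0(\sigma\iota)=I-E(\varphi\iota)\ge\psi-4d\Lambda\sqrt h-o(1).$$

Pass to the limit along the sequence, so that $\mathcal T\to\operatorname{tr}U^2$, and then let $\kappa_1\to\infty$. We obtain $\log\operatorname{tr}U^2\ge0.8\psi$. ∎

## 4. RANDOM SCAN

A slow random scan supplies a mixture with small holding cost.

**Lemma 5.** If $\gamma<1/4$, then $\Psi(t)\ge1/5-8(d+1)\gamma t$ for all $t>0$.

*Proof.* Let $\gamma<\gamma'<1/4$, and choose a bounded real $f\ne0$ of mean 0 with $\mathcal E(f)\le\gamma'\|f\|^2$. Subtract a median and take positive and negative parts. Their values of $\mathcal E$ sum to at most $\mathcal E(f)$, and their squared norms sum to at least $\|f\|^2$. One of them, normalized, is a bounded $g\ge0$ with $\|g\|=1$, $\mathcal E(g)\le\gamma'$ and $\pi(g>0)\le1/2$.

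Let $h=\min(g,A_1g,\dots,A_dg)$. Then $\|g-h\|^2\le\gamma'$, so $\|h\|\ge1/2$. Since $s^2\log s^2-s^2+1\le2(1-s)^2$ on $[0,1]$,

$$\sum_i\int h^2\log\frac{h^2}{A_i(h^2)}\,d\pi\le\sum_i\int\Big\{h^2\log\frac{h^2}{(A_ig)^2}-h^2+(A_ig)^2\Big\}d\pi\le2\sum_i\|h-A_ig\|^2\le4(d+1)\gamma'.$$

The densities $f_1=h^2/(2\|h\|^2)$ and $f_2=1/2$ thus have $J\le8(d+1)\gamma'$. Observing only whether $g(X)>0$ shows that $I\ge\frac34\log\frac43>\frac15$. To make $f_1$ regular, mix it with a vanishing proportion of $f_2$; under this operation $J$ is convex and $I$ is continuous. Finally let $\gamma'\downarrow\gamma$. ∎

**Theorem 1.** There is an absolute constant $C$ such that, under condition (b),

$$\gamma\ge(1-r)(2+\log H)^{-Cd\log d}.$$

Hence $1-\|F_r\|$ is at least $\min_i\alpha_i$ times the right-hand side.

*Proof.* Assume that $r<1$ and $\gamma<1/4$, since otherwise there is nothing to prove. Put

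$$n_0=1+\lceil\Lambda/(1-r)\rceil\le2\Lambda/(1-r),\qquad T=n_0\Lambda^{C_1d}(10\Lambda)^{1/\epsilon}.$$

By (3), $\operatorname{tr}F_s^n\le1+e^{-4}<1.08$ for all $n\ge2n_0$.

Suppose that $\Psi(T)\ge1/10$, and let $t$ maximize the continuous function $t^\epsilon\Psi(t)$ on $[2,T]$. Then (5) holds and $\Psi(t)\ge1/10$. Moreover $t^\epsilon\Lambda\ge T^\epsilon/10$, so $t\ge n_0\Lambda^{C_1d}$. Lemma 4 now gives a contradiction.

Hence $\Psi(T)<1/10$, and lemma 5 gives $\gamma\ge1/\{80(d+1)T\}$. As $\Lambda\ge2$, this has the stated form. ∎

Combining the theorem with (2) gives a bound that holds from the first sweep and for all visiting orders.

**Corollary 1.** Suppose that one visiting order satisfies condition (b) and has rate $r$. Then, in every visiting order, each sweep multiplies the Pearson $\chi^2$-distance to $\pi$ by at most $1-(1-r)\Lambda^{-C'd\log d}$, where $C'$ is absolute.

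**Remark 1.** On a space of $N$ states we also have $1-r\le2N\gamma$. To see this, assume that $r<1$, take a real unit vector $f\in L_0^2(\pi)$ with $\mathcal E(f)=\gamma$, and solve $g-F_sg=f$ in $L_0^2(\pi)$. The successive projections of $g$ have decrements $v_i\in\ker A_i$ with sum $f$. Thus

$$1=\sum_i\langle v_i,f-A_if\rangle\le\Big(\gamma\sum_i\|v_i\|^2\Big)^{1/2},\qquad\sum_i\|v_i\|^2=\|g\|^2-\|F_sg\|^2\le2\langle g,f\rangle.$$

On $L_0^2(\pi)$ the operator $(1-F_s)^{-1}$ has a positive semidefinite real part. So $\langle g,f\rangle$ is at most its trace, which is at most $N/(1-r)$.

## 5. EXAMPLES

The notation of this section is independent of that of Sections 3 and 4. We start with two simple facts. The first is the mechanism behind the winning streak chain (Levin and Peres, 2017).

**Lemma 6.** Let a matrix $D$, indexed by $0,\dots,N$, have all row sums equal to $s$, and let $D(x,y)=\beta_y$ whenever $x>y$. Its eigenvalues are $s$ and $D(y,y)-\beta_y$, $0\le y<N$.

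*Proof.* Put $\beta_N=0$. The matrix $D-\mathbf 1\beta^{\mathsf T}$ is upper triangular, and its eigenvalue on the constants is its last diagonal entry. Modulo constants it acts in the same way as $D$. ∎

**Lemma 7.** Let $\pi$ be a distribution on $\{0,1\}^d$ with $r<1$. There are strictly positive distributions whose rates tend to $r$ and whose values of $\gamma$ have upper limit at most that of $\pi$.

*Proof.* List the points outside the support in order of Hamming distance from it. Give the $j$th point weight $\lambda^j$ and let $\lambda\to0$. In the limiting transition matrix the support is closed, and a sweep from any other point ends earlier in the list or in the support. The additional eigenvalues therefore tend to 0. For $\gamma$, use a fixed test function. ∎

Appending independent fair bits leaves $r$ unchanged and does not increase $\gamma$.

### 5.1. A Network of Short Cycles

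A *network* consists of vertices $a$ with masses $m_a>0$, and directed cycles $c$ with weights $q_c>0$. The flux along an arc is the total weight of the cycles using it, and $o_a$ is the total flux out of $a$. The network chain jumps from $a$ along an arc at a rate equal to the flux divided by $m_a$. The masses are invariant. Such chains are called centred by Mathieu (2006).

Let $n$ be large, $N=2^n$ and $\ell=10n$. Call $0,\dots,N$ *terminals*. For each level $j=0,\dots,n$ and each $0\le i<2^{n-j}$, join the *tail* $i2^j$ to the *head* $(i+1)2^j$ by a path of $\ell$ steps with new interior vertices. Put $\Phi_j=2^{j/2}$ and $\Phi_{-1}=0$. There are two kinds of cycle.

(i) For each path of level $j+1$, a cycle of weight $\Phi_j$ runs forwards along the two level $j$ paths below it and returns along the path itself.

(ii) A cycle of weight $\Phi_n$ runs forwards along the level $n$ path and returns by a single *reset* arc $N\to0$.

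Every cycle has length at most $3\ell$. Each step of a level $j$ path has forward flux $\Phi_j$ and backward flux $\Phi_{j-1}$. So, although the cycles are short, a path is very rarely crossed backwards.

Set $m_a=o_a$ for $a\ne N$, and $m_N=N$. Summing geometric series gives

$$m_a\ge1,\qquad m_0\ge\sqrt N,\qquad o_N\le4\sqrt N,\qquad\sum_am_a\le7\ell N. \tag{14}$$

### 5.2. An Exponential Ratio

The junctions in the next lemma work like the centre of the discrete pyramid of Roberts and Rosenthal (2015) and He *et al.* (2016).

**Lemma 8.** Consider a connected network with at most $2^{b_1}$ cycles, each of length at most $b_2$, and at most $2^{b_3}$ vertices. Let $\lambda$ be the least value of $-\mathrm{Re}\,z$ over the non-zero eigenvalues $z$ of its rate matrix. There are distributions $\pi_\varepsilon$ on $b_1+b_2+b_3+4$ bits such that, as $\varepsilon\to0$,

$$1-r=\varepsilon\lambda+o(\varepsilon),\qquad\gamma\le\varepsilon o_a\Big(\frac1{m_a}+\frac1{\sum_{a'\ne a}m_{a'}}\Big)\quad\text{for every }a.$$

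*Proof.* Encode cycles and vertices by distinct words of even parity, of lengths $b_1+1$ and $b_3+1$. Let $a(c,i)$ be the $i$th vertex of $c$, and let $e_i$ be the $i$th unit vector of length $b_2$. The support consists of the following strings, where a star denotes an arbitrary word:

$$(c,0,0,00),\qquad(c,e_i,*,00),\qquad(c,e_i,a(c,i),01),\qquad(*,*,a,11).$$

Here $i$ runs up to the length of $c$. Call the first string the *junction* of $c$. Assign the second and third kinds to the *cluster* of $a(c,i)$, and the fourth to the cluster of $a$.

Each cluster is connected under single-bit changes. Different clusters are not adjacent. The only neighbours of the junction of $c$ are the points $(c,e_i,0,00)$. Spread weight $m_a$ uniformly over cluster $a$, give the junction of $c$ weight $\varepsilon q_c$, and normalize. Scan from left to right.

The transition matrix is analytic in $\varepsilon$. At $\varepsilon=0$ the clusters are closed, irreducible and aperiodic, and the junctions are transient. Thus 1 is a semisimple eigenvalue and all the others lie strictly inside the unit circle. The left eigenvectors for 1 are the uniform laws on clusters, and the right eigenvectors are the absorption probabilities.

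Suppose that $a(c,i)=a$. A chain started uniformly in cluster $a$ enters the junction of $c$, when bit $i$ of the second register is updated, with probability $\varepsilon q_c/m_a+O(\varepsilon^2)$. Under the dynamics with $\varepsilon=0$ it then leaves at the first opportunity, which takes it to the cluster of the next vertex of $c$.

Hence the derivative in $\varepsilon$, compressed to the eigenspace of 1, is the rate matrix of the network. By first-order perturbation theory for a semisimple eigenvalue (Kato (1976), section II.2.3), the eigenvalues near 1 are $1+\varepsilon z+o(\varepsilon)$, where $z$ runs through the eigenvalues of that matrix. This proves the first claim. For the second, use the centred indicator of cluster $a$. ∎

**Theorem 2.** For every sufficiently large $d$ there is a strictly positive distribution on $\{0,1\}^d$ such that, for every random scan,

$$1-r\ge2^{d/70}\gamma\ge2^{d/70}(1-\|F_r\|).$$

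*Proof.* In the network of Section 5.1, multiply the masses of all interior vertices by $\eta$. As $\eta\to0$, $N+1$ eigenvalues of the rate matrix converge to those of its Schur complement on the terminals. This is the rate matrix of the chain watched only at terminals. The other eigenvalues are asymptotic to $\eta^{-1}$ times those of the original interior block. That block is transient, so their real parts tend to $-\infty$.

By the gambler's ruin formula, a level $j$ path contributes to the terminal chain a forward flux of at least $\Phi_j-\Phi_{j-1}$ and a backward flux of at most $\Phi_j2^{-\ell/2}=\Phi_jN^{-5}$. Its head has mass at least $\Phi_j$. So all backward rates are at most $N^{-5}$, apart from the additional reset rate $N^{-1/2}$ from $N$ to 0.

If $i$ is the highest level of a path with tail $y$, the forward flux from $y$ is at least $\Phi_i$, whereas $m_y\le6\Phi_i$. Thus each terminal $y<N$ is left at rate at least $1/6$.

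Put $\beta_0=N^{-2}+N^{-1/2}$ and $\beta_y=N^{-2}$ for $y>0$. For each pair of terminals $x>y$, add a cycle of length 2 whose weight raises the rate from $x$ to $y$ in the terminal chain to exactly $\beta_y$. Keep the masses unchanged. By lemma 6, every non-zero eigenvalue of the terminal chain is now real and at most $-1/6$. The flux $o_N$ has increased by at most 1.

Choose $\eta$ small, and then $\varepsilon$ small in lemma 8, taking $a=N$. The other terminals have total mass at least $N$, so

$$1-r\ge\varepsilon/7,\qquad\gamma\le10\varepsilon/\sqrt N.$$

There are at most $N^2$ cycles and $2\ell N$ vertices, so $33n+O(\log n)$ bits are used. Take $n=\lfloor d/34\rfloor$. Then $\sqrt N/70>2^{d/70}$ for large $d$. Append fair bits, and apply lemma 7 and (1). ∎

**Remark 2.** By remark 1 and theorem 2, the supremum of $(1-r)/\gamma$ over strictly positive distributions on $\{0,1\}^d$ lies between $2^{d/70}$ and $2^{d+1}$ for large $d$. In the example $H\le2^d$. Therefore any bound $1-r\le\gamma(2+\log H)^{e(d)}$ valid for all targets has $e(d)\ge d/(70\log_2d)$ for large $d$. In this sense the exponent in theorem 1 is optimal up to a factor of order $\log^2d$. We do not determine the growth of the worst ratio when $d$ is fixed and $H\to\infty$.

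### 5.3. A Fast Systematic Rate with a Slow Random Scan

In theorem 2 both rates are close to 1. To keep $1-r$ large we need a realization that does not slow the chain down too much. On a finite set with positive masses, call the conditional expectation given a partition an *averaging*. The trees in the next proof are those of Sinclair and Jerrum (1989).

**Lemma 9.** Let $P_1,\dots,P_p$ be averagings on a set $\mathcal V\subset\{0,1\}^b$ with masses $m_x>0$, and let $0<\varepsilon<1/2$. There is a distribution $\pi$ on $\{0,1\}^d$ for which $F_s$, acting on $L^2(\pi)$, is the orthogonal direct sum of

(i) an operator $G$ on a space containing a copy of $L^2(\mathcal V)$, constants included, with $\|G-P_1\cdots P_p\Pi\|\le\varepsilon$, where $\Pi$ is the projection onto that copy, and

(ii) an operator of norm at most $1-1/d'$.

Both $d$ and $d'$ are bounded by a fixed polynomial in $b$, $p$ and $\log(1/\varepsilon)$. For fixed partitions, the support of $\pi$ is fixed and $G$ depends continuously on the masses.

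*Proof.* *Step 1: trees.* Encode a word $B$ of length at most $b$ by $2b$ bits, using 10 and 01 for its letters and 00 for the unused final positions. Two codes are adjacent exactly when one word extends the other by one letter.

Let $R_j(x,\cdot)$ be the equal mixture of the point mass at $x$ and $P_j(x,\cdot)$. Define $R_0$ in the same way, using the uniform law on $\{0,1\}^b$. Write $R_j(x,B)$ for the probability of the words beginning with $B$. Take $2p+2$ unit vectors $e_j,e_j'$, $0\le j\le p$, and assign weights

$$\omega(x,x,0)=m_x,\qquad\omega(x,B,e_j)=\omega(B,x,e_j')=m_xR_j(x,B).$$

These triples are said to be *owned* by $x$. Those of positive weight form a set $\mathcal S\subset\mathbb F_2^s$, where $s=4b+2p+2$. The owner $x$ has total weight $Zm_x$, where $Z=1+2(p+1)(b+1)$. Let $\Pi$ be the conditional expectation given the owner.

For $v\in\mathbb F_2^s$, let $H_v$ be the averaging over the sets $\{z,z+v\}\cap\mathcal S$. Then $\|f-H_vf\|^2$ is the sum over these pairs of the squared difference of $f$ times the *conductance* $\omega\omega'/(\omega+\omega')$.

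Unit vectors join only states with the same owner. These states form a tree of depth at most $2b+1$, rooted at $(x,x,0)$. The weight beyond any edge is at most $4(b+1)$ times its conductance. Indeed, if the edge meets the root or joins two prefixes of $x$, both ends have weight at least $m_x/2$ and the weight beyond is at most $(b+1)m_x$. Otherwise the far end is the lighter, and the weight beyond is at most $b+1$ times its weight.

Let $f^\circ(z)$ be the value of $f$ at the root of the tree containing $z$. The Cauchy–Schwarz inequality along paths to the root gives

$$\|f-f^\circ\|^2\le\Gamma\sum_{v\text{ unit}}\|f-H_vf\|^2,\qquad\Gamma=8(b+1)^2. \tag{15}$$

*Step 2: a sequence of directions.* Let $T$ be the product of the $H_v$ over the unit vectors. By (2) and (15), $\|T-\Pi\|^2\le1-1/(\Gamma s^2)$.

For $j\ge1$, the direction $v_j=e_j+e_j'$ joins only the pairs $(x,y,e_j)$ and $(x,y,e_j')$. These are owned by $x$ and $y$, and have equal weights by reversibility. Therefore

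$$\Pi H_{v_j}\Pi=\{1-(1-P_j)/(2Z)\}\Pi.$$

It follows that, for an integer $h$ of polynomial size,

$$G=T^h(H_{v_1}T^h)^h\cdots(H_{v_p}T^h)^h$$

is within $\varepsilon$ of $P_1\cdots P_p\Pi$. Write this product out as $H_{u_1}\cdots H_{u_d}$.

*Step 3: one bit for each factor.* Define $\phi:\mathbb F_2^d\to\mathbb F_2^s$ by $\phi(\xi)=\sum_i\xi_iu_i$, and let $\pi(\xi)\propto\omega\{\phi(\xi)\}$. Translations by $\ker\phi$ commute with every $A_i$. So $L^2(\pi)$ splits into orthogonal invariant subspaces indexed by the characters $\chi$ of $\ker\phi$.

Choose one index $i$ for each unit vector. These coordinates span a complement of $\ker\phi$, and restriction to it identifies each subspace with $L^2(\mathcal S)$. Let $\kappa_i$ be the component in $\ker\phi$ of the $i$th coordinate vector. Under the identification,

$$\|f-A_if\|^2=\sum_{\{z,z+u_i\}}\text{conductance}\times|f(z)-\chi(\kappa_i)f(z+u_i)|^2.$$

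For the trivial character, $A_i=H_{u_i}$ and $F_s=G$.

Now let $\chi$ be non-trivial. The chosen indices have $\kappa_i=0$, so (15) gives $\|f-f^\circ\|^2\le\Gamma\mathcal E(f)$. Since the $\kappa_i$ generate $\ker\phi$, some $i$ has $\chi(\kappa_i)=-1$.

The pairs in direction $u_i$ with both ends owned by $x$ have total conductance at least $m_x/8$. For a bit of the first two registers this is ensured by $R_0$. For $e_j$, $e_j'$ and $v_j$ it is ensured by the states $(x,x,\cdot)$. Hence $\|f^\circ-A_if^\circ\|^2\ge\|f^\circ\|^2/(2Z)$, and

$$\|f\|\le\|f-f^\circ\|+\sqrt{2Z}\,(\|f-A_if\|+\|f-f^\circ\|)\le\{18Z\Gamma\mathcal E(f)\}^{1/2}.$$

By (2), claim (ii) holds with $d'=36Z\Gamma d^2$. The last assertion is clear from the construction. ∎

**Theorem 3.** There is an absolute constant $c>0$ such that, for every sufficiently large $d$, some strictly positive distribution on $\{0,1\}^d$ has

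$$r\le1-1/d,\qquad 1-\|F_r\|\le\gamma\le\exp(-d^c)\quad\text{for every random scan}.$$

*Proof.* We use the network of Section 5.1 with its original masses. Put $\delta=1/(\ell+1)$ and $R=n^4$. Let $M$ be the stochastic matrix equal to the identity plus $\delta$ times the rate matrix.

*Step 1: $M$ from averagings.* For a cycle $c$, place one *carrier* of mass $\delta q_c$ at its first vertex and $\ell$ *buckets* of the same mass at each other vertex. Put the unused mass of each vertex in one more bucket. Average the carrier in turn with each bucket of the second vertex, then with each bucket of the third, and so on. All cycles are treated simultaneously. Before and after this sequence, average over everything belonging to each vertex. These $O(\ell^2)$ averagings induce a stochastic matrix $\tilde M$ on the vertices.

Follow an initial density $f$ with respect to the masses. On leaving vertex $a$, the carrier holds a value within $2^{1-\ell}\|f\|_\infty$ of $f(a)$. By conservation, cycle $c$ adds to vertex $a$ the amount $\delta q_c\{f(a^-)-f(a)\}$, where $a^-$ precedes $a$ on $c$, with error at most $4\delta q_c2^{-\ell}\|f\|_\infty$. So the actions of $\tilde M$ and $M$ on densities differ by at most $4N^{-10}$ in supremum norm.

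*Step 2: lumping.* Number the vertices of each path from 0 at the tail to $\ell$ at the head. Assign positions below $\ell/2$ to the tail and the others to the head. Let $[x]$ be the set of vertices assigned to terminal $x$, and let $\mu_x$ be its mass. Let $Q(x,y)$ be the probability that $\tilde M$, started from the normalized masses on $[x]$, is in $[y]$ after $R$ steps. By step 1 and (14), replacing $\tilde M$ by $M$ changes this by $o(N^{-2})$.

Inside a path, $M$ has forward drift at least $\delta/6$, and its ratio of backward to forward probabilities is at most $2^{-1/2}$. Call a trajectory of $R$ steps *bad* if it visits no terminal, or if it falls back by at least $\ell/2$ positions along one path. By Hoeffding's inequality and the gambler's ruin formula, this has probability at most

$$e^{-\Omega(n^2)}+2R\,2^{-\ell/4}=o(N^{-2}).$$

Consider a trajectory from $[x]$ that is not bad and has no reset. Its first terminal is at least $x$, its successive terminals do not decrease, and its final block is at least its last terminal. A reset has probability at most $N^{-1/2}$ at each step. Hence, for $x>y$,

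$$Q(x,y)\le\beta_y-N^{-2},\qquad\text{where}\quad\beta_y=2N^{-2}+N^{-1/2}\sum_{t=0}^{R-1}M^t(0,[y]).$$

Invariance of the masses gives $M^t(0,[y])\le\mu_y/m_0$. By (14),

$$\beta_y\le2R\mu_y/N,\qquad\sum_{y<N}\beta_y\le2R/\sqrt N. \tag{16}$$

At a terminal $y<N$, at least half of the outgoing flux enters paths with tail $y$. Such a path is then crossed with probability at least $1-2^{-1/2}$. Each stay inside a path has mean duration at most $6\ell/\delta$. So the mean time from $[y]$ to a terminal other than $y$ is $O(n^2)=o(R)$. Bad trajectories and resets have probability $o(1)$, and therefore $Q(y,y)\le1/2$ for large $n$.

*Step 3: equalizing the backward entries.* Let $\lambda=1/(100\ell R)$. For parameters $|z_{xy}|\le N^{-2}/2$, $x>y$, put

$$c_{xy}=c_{yx}=\lambda\mu_x\{\beta_y-Q(x,y)+z_{xy}\}>0.$$

Let $D=D_z$ be the matrix with row sums 1 and off-diagonal entries $\lambda Q(x,y)+c_{xy}/\mu_x$. By (14) and (16), $\sum_xc_{xy}\le(0.28+\lambda)\mu_y$. Thus $D$ is stochastic and preserves $\mu$. Its diagonal entries are at least 0.7, so $\|D^{-1}\|\le3$ on $L^2(\mu)$. Also

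$$D(x,y)=\lambda(\beta_y+z_{xy})\ \ (x>y),\qquad D(y,y)\le1-\lambda/2\ \ (y<N),\qquad D(N,N)\ge1-N^{-1/2}. \tag{17}$$

The matrix $D$ is induced exactly by averagings. Use the carriers and buckets of step 1, with masses multiplied by $\lambda$, and run that sequence $R$ times. For each pair $x>y$, add a bucket of mass $2c_{xy}$ at each end and average the two. Put the remaining mass of $[x]$, which is positive, in one more bucket. Begin and end by averaging over each block $[x]$.

This uses at most $N^3$ points and polynomially many averagings in $n$. Only the masses depend on $z$.

*Step 4: removing the simulation error.* Apply lemma 9 with $\varepsilon=N^{-4}$. Relative to the functions of the terminal and their orthogonal complement,

$$G=\begin{pmatrix}D+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},\qquad\|E_{ij}\|\le N^{-4},$$

and $E_{11}$ and $E_{21}$ annihilate constants. The map

$$Y\mapsto(E_{21}+E_{22}Y-YE_{11}-YE_{12}Y)D^{-1}$$

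is a uniform contraction of the unit ball. Iterating from 0 shows that its fixed point is continuous in $z$ and annihilates constants. The graph of this $Y$ is invariant under $G$. Hence the eigenvalues of $G$ are those of

$$D'=D+E_{11}+E_{12}Y\qquad\text{and}\qquad E_{22}-YE_{12}.$$

The second operator has norm at most $2N^{-4}$. The matrix $D'$ has row sums 1, and

$$|D'(x,y)-D(x,y)|\le2N^{-4}(\mu_y/\mu_x)^{1/2}\le N^{-3}.$$

So the continuous map $z\mapsto[\{D(x,y)-D'(x,y)\}/\lambda]_{x>y}$ sends the parameter cube into itself. By Brouwer's theorem it has a fixed point, at which $D'(x,y)=\lambda\beta_y$ for all $x>y$. Lemma 6 and (17) show that the eigenvalues of $D'$, apart from a simple eigenvalue 1, lie in $[0,1-\lambda/3]$.

*Step 5: conclusion.* Together with part (ii) of lemma 9, this gives a target on at most $n^{C_3}$ bits with $1-r\ge n^{-C_3}$, for an absolute constant $C_3$.

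The block $[N]$ has mass at most $N+4\ell\sqrt N$, whereas the total mass is at least $(\ell-1)N$. It thus has probability at most $1/2$. Testing $G$ on its centred indicator and using (17), we obtain $\|F_s\|\ge1-3N^{-1/2}$. By (2),

$$\gamma\le6n^{2C_3}2^{-n/2}.$$

Take $n=\lfloor d^{1/(2C_3)}\rfloor$, append fair bits, and apply lemma 7 and (1). ∎

**Remark 3.** Since $\|f-F_sf\|\le\{d\,\mathcal E(f)\}^{1/2}$, we always have $\|F_s^j\|\ge1-j\sqrt{d\gamma}$. In theorem 3 the lag $j$ maximal correlation therefore stays close to 1 for all $j$ of polynomial size in $d$, although $r\le1-1/d$. Remark 3 of Liu *et al.* (1995) proposes obtaining the convergence rate from lagged canonical correlations. The example shows that the lags needed can exceed every power of $d$. Both of our targets have interactions of high order, and we make no claim about models with local interactions.

## REFERENCES

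Carlier, G. and Laborde, M. (2020) A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, **52**, 709–717.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2025) Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Probab.*, **35**; arXiv:2304.02109.

Donsker, M. D. and Varadhan, S. R. S. (1975) Asymptotic evaluation of certain Markov process expectations for large time, I. *Communs Pure Appl. Math.*, **28**, 1–47.

Gaitonde, J. and Mossel, E. (2024) Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

He, B., De Sa, C., Mitliagkas, I. and Ré, C. (2016) Scan order in Gibbs sampling: models in which it matters and bounds on how much. *Adv. Neural Inform. Process. Syst.*, **29**.

Kato, T. (1976) *Perturbation Theory for Linear Operators*, 2nd edn. Berlin: Springer.

Kwon, Y. (2026) Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

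Ledoux, M. (2001) *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

Levin, D. A. and Peres, Y. (2017) *Markov Chains and Mixing Times*, 2nd edn. Providence: American Mathematical Society.

Liu, J. S., Wong, W. H. and Kong, A. (1995) Covariance structure and convergence rate of the Gibbs sampler with various scans. *J. R. Statist. Soc.* B, **57**, 157–169.

Mathieu, P. (2006) Carne–Varopoulos bounds for centered random walks. *Ann. Probab.*, **34**, 987–1011.

Mehta, J. C. and Schulman, L. J. (2020) Edge expansion and spectral gap of nonnegative matrices. In *Proc. ACM–SIAM Symp. Discrete Algorithms*; arXiv:1909.12497.

Mironov, I. (2017) Rényi differential privacy. In *Proc. 30th IEEE Computer Security Foundations Symp.*, pp. 263–275.

Moser, J. (1961) On Harnack's theorem for elliptic differential equations. *Communs Pure Appl. Math.*, **14**, 577–591.

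Qin, Q. and Jones, G. L. (2022) Convergence rates of two-component MCMC samplers. *Bernoulli*, **28**, 859–885.

Roberts, G. O. and Rosenthal, J. S. (2015) Surprising convergence properties of some simple Gibbs samplers under various scans. *Int. J. Statist. Probab.*, **5**, 51–60.

Simon, B. (2005) *Trace Ideals and Their Applications*, 2nd edn. Providence: American Mathematical Society.

Sinclair, A. and Jerrum, M. (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Computn*, **82**, 93–133.
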